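# Stable Uniqueness for Smooth Quasi-variational Inequalities: A Pointwise Criterion and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite-dimensional quasi-variational inequalities with finitely many smooth convex constraints that satisfy Slater's condition. We give a condition on the derivatives at feasible points under which, for every constant perturbation of the operator, each connected component of the feasible set contains exactly one solution, and this solution is Lipschitz continuous in the perturbation. No contraction property, linear independence, constant rank, boundedness or homotopy to a variational inequality is needed. The condition is also necessary, provided that a rank assumption holds and that either the active gradients are independent or the right-hand sides of the constraints range over an open set. In the same setting we determine, for each constraint map, the sharp bound on the condition number of strongly monotone operators that guarantees uniqueness. For affine upper bounds on the variables, the classical contraction condition turns out to be optimal up to scaling and a factor 4.

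**Keywords** Quasi-variational inequalities · Uniqueness · Lipschitz stability · Degree theory · Generalized Nash equilibrium

**Mathematics Subject Classification (2020)** 47J20 · 49J40 · 49J53 · 90C33

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values, and let $q\in\mathbb R^n$. The quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with
$$\langle F(x)-q,\,y-x\rangle\ge0\qquad\forall y\in K(x).\tag{1}$$
We write $\mathrm{Sol}(q)$ for its solution set and $X:=\{x\mid x\in K(x)\}$ for its feasible set. Such problems originate in impulse control [1] and include generalized Nash equilibrium problems (GNEPs).

If $K$ is constant and nonempty, (1) is a variational inequality (VI), and it has exactly one solution whenever $F$ is continuous and strongly monotone [7]. Dreves [4] raised the question of how such results extend to QVIs. The standard answer uses the projection $P_{K(x)}$. It is due to Noor and Oettli [17] and, in the following form, to Nesterov and Scrimali [16].

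**Theorem 1** *Let $F$ be strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$, and call $\gamma:=L/\mu$ its condition number. If $K$ has nonempty values and*
$$\|P_{K(x)}[z]-P_{K(y)}[z]\|\le\alpha\|x-y\|\qquad\forall x,y,z\in\mathbb R^n\tag{2}$$
*with $\alpha<1/\gamma$, then (1) has exactly one solution.*

For translates of a fixed set and gradient operators, Wachsmuth [22] relaxed the bound to $\alpha<2\sqrt\gamma/(1+\gamma)$. Both bounds require $\alpha<1$. The next example shows that this can fail for every description of a problem, even if the problem is very close to a VI.

*Example 1* Let $\varepsilon>0$. Choose a smooth monotone map $\psi:\mathbb R^2\to\mathbb R^2$ with $\|\psi\|\le\varepsilon$ that equals $\kappa(-u_2,u_1)$ on the unit disc, for some $\kappa>0$. To obtain one, cut off the field $(-u_2,u_1)$ in the annulus $2\le\|u\|\le3$, add a large multiple of $\nabla f$, and rescale. Here $f$ is smooth and convex, vanishes on the unit disc, has a bounded gradient, and has a positive definite Hessian on the annulus. With $\hat x:=(x_1,x_2)$ put
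$$K(x):=\{y\in\mathbb R^3\mid y_3+\langle\psi(\hat x),\hat y-\hat x\rangle\le0\}.$$
Suppose that $\tilde K$ satisfies (2) and yields the same solutions as $K$ for $F=\mathrm{Id}$ and all $q$. For $s>0$ let
$$x(\theta):=(\cos\theta,\sin\theta,0),\qquad z(\theta):=x(\theta)+s(-\kappa\sin\theta,\kappa\cos\theta,1).$$
Then $x=P_{\tilde K(x)}[z]$, and so $\|P_{\tilde K(0)}[z]-x\|\le\alpha$. A projection onto a convex set is a gradient field, and $\dot z=\dot x-s\kappa x$. Hence
$$0=\int_0^{2\pi}\langle P_{\tilde K(0)}[z],\dot z\rangle\,d\theta\le-2\pi s\kappa+2\pi\alpha(1+s\kappa).$$
Letting $s\to\infty$ gives $\alpha\ge1$. Nevertheless, we will see that this QVI has exactly one solution for every $F$ with $\gamma<1/\varepsilon$.

Dreves [4] avoided (2) by continuation. He assumes the linear independence constraint qualification (LICQ), a bounded feasible set, and a homotopy to a uniquely solvable problem along which all KKT points are nonsingular. Related nonsingularity conditions are used for algorithms in [5, 6]. Local stability is studied in [14], and an index theorem is used for uniqueness in [21].

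Our aim is a criterion that is necessary as well as sufficient. For smooth inequality constraints with Slater's condition we prove the following.

- A pointwise matrix condition implies that each connected component of $X$ contains exactly one solution, which is Lipschitz continuous in $q$ (Theorem 2).
- Assume in addition a rank condition, and either LICQ or right-hand sides that range over an open set. Then the matrix condition already follows from Lipschitz continuity of the solution *set*. On a connected feasible set, such stability therefore forces uniqueness (Theorem 3).
- An explicit number $\omega(K)\in[0,1]$ replaces $\alpha$ in the bounds of [16] and [22]. Under the assumptions of Theorem 3, the resulting bounds are sharp for each constraint system (Theorem 4).

These results concern all $q$ at once. They do not contain [4, Theorem 2], which can apply to a single $q$.

For $K\equiv\mathbb R^n$, Theorem 2 is Hadamard's inverse function theorem [9], and for a fixed box it yields the theorem of Gale and Nikaido [8]. Determinant criteria for VIs were developed in [13, 18, 19] for polyhedra or under constant rank. Theorem 3 is a global counterpart for QVIs of the Dontchev–Rockafellar theorem on polyhedral VIs [3]. We use Kojima's function and its degree [11]. Our way of excluding branch points is inspired by the continuation argument of Kovalev and Onninen [12] for Sobolev maps with an angle condition.

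We use the Euclidean and spectral norms, and $F'$ denotes the Jacobian of $F$. For an index set $J$, $M_J$ consists of the rows of $M$ with indices in $J$. Vectors in $\mathbb R^J$ are extended by zero when necessary, and an empty matrix has determinant 1.

Section 2 proves the uniqueness theorem. Section 3 treats necessity and strongly monotone operators, Section 4 treats GNEPs, and Section 5 concludes.

## 2 Uniqueness for QVIs by Continuation in the Data

From now on $K(x):=\{y\mid g(y,x)\le0\}$ with $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$.

**Assumption 1**

(a) *$g$ is twice continuously differentiable, and each $g_i(\cdot,x)$ is convex.*

(b) *For every $x\in X$ there is a $y$ with $g(y,x)<0$.*

Define
$$h(x):=g(x,x),\qquad e_i(x):=\nabla_yg_i(x,x),\qquad a_i(x):=\nabla h_i(x),$$
and let $E(x)$ and $A(x)$ have the rows $e_i(x)^\top$ and $a_i(x)^\top$. For a VI we have $A=E$. The feasible set is $X=\{h\le0\}$, and the active set is $I(x):=\{i\mid h_i(x)=0\}$.

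By Slater's condition, the normal cone to $K(x)$ at $x\in X$ is
$$T(x):=\{E(x)^\top\lambda\mid\lambda\in\mathbb R_+^{I(x)}\}.$$
We call $\lambda$ a *multiplier* of $v=E(x)^\top\lambda$. With
$$\Gamma:=\{(x,v)\mid x\in X,\ v\in T(x)\},\qquad\pi(x,v):=F(x)+v,$$
the solutions of (1) are the $x$-parts of the points of $\Gamma$ that $\pi$ maps to $q$.

A set $J\subseteq I(x)$ is *independent* at $x$ if $E_J(x)$ has full row rank. The empty set is independent. By Carathéodory's theorem, the support of any multiplier of $v$ contains an independent set that supports another multiplier of $v$.

If $y$ is a Slater point for $\bar x\in X$, convexity gives $\langle e_i(\bar x),\bar x-y\rangle>0$ for $i\in I(\bar x)$. Hence there is a $C$ such that
$$\|\lambda\|\le C\|E(x)^\top\lambda\|\qquad\text{for $x$ near $\bar x$ and }\lambda\in\mathbb R_+^{I(\bar x)}.\tag{3}$$
In particular, $\Gamma$ is closed.

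For continuously differentiable $F$ put $H(x,\lambda):=F'(x)+\sum_i\lambda_ie_i'(x)$. We say that **condition N($\ell$)** holds if, for every $x\in X$ and every set $J$ that is independent at $x$,

(N1) $F'(x)$ is nonsingular and $\det\big(A_J(x)F'(x)^{-1}E_J(x)^\top\big)>0$;

(N2) $\|\xi\|\le\ell\,\|H(x,\lambda)\xi+E_J(x)^\top\rho\|$ for all $\xi\in\ker A_J(x)$, $\lambda\in\mathbb R_+^J$ and $\rho\in\mathbb R^J$.

Under LICQ, (N1) is the P-matrix condition of [4, Theorem 3] for the zero multiplier. Condition (N2) bounds the sensitivity of the solution when the active set is frozen.

**Theorem 2** *Let Assumption 1 hold, let $F$ be continuously differentiable, and suppose that N($\ell$) holds. Then for every $q$, each connected component of $X$ contains exactly one solution of (1). This solution is Lipschitz continuous in $q$ with constant $\ell$.*

The difficulty is that positive Jacobians with bounded inverses do not make a nonsmooth map even locally injective. The planar map $(r,\theta)\mapsto(r,2\theta)$ is an example. Without LICQ we do not even know in advance that $\Gamma$ is a manifold. We will use the fact that $T(x)$ is a cone to carry information from $v=0$ to all of $\Gamma$. The hypotheses of Theorem 2 are in force for the rest of this section.

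With $z^+:=\max(z,0)$ and $z^-:=\min(z,0)$, define
$$\Psi(x,z):=\big(F(x)+E(x)^\top z^+,\ z^--h(x)\big).$$
Then $x\in\mathrm{Sol}(q)$ if and only if $\Psi(x,z)=(q,0)$ for some $z\in\mathbb R^m$. If $z$ is positive on $J$ and negative elsewhere, the Jacobian determinant of $\Psi$ is $\Delta_J(x,z^+)$, where
$$\Delta_J(x,\lambda):=\det\begin{pmatrix}H(x,\lambda)&E_J(x)^\top\\-A_J(x)&0\end{pmatrix}.$$
Let $J$ be independent at $x\in X$. By (N2), $\Delta_J(x,\cdot)$ has no zero on $\mathbb R_+^J$. Evaluating it at $\lambda=0$ and using (N1), we obtain
$$\operatorname{sign}\Delta_J(x,\lambda)=\operatorname{sign}\det F'(x)\qquad\forall\lambda\in\mathbb R_+^J.\tag{4}$$
Every solution is thus the $x$-part of a nonsingular solution of one of the finitely many systems
$$F(x)+E_J(x)^\top\lambda=q,\qquad h_J(x)=0.\tag{5}$$
It follows that $\mathrm{Sol}(q)$ is countable.

Let $V$ be a bounded open set such that $\det F'$ has a constant sign $\sigma\ne0$ on $\overline V$, and suppose that $\mathrm{Sol}(q)\cap\partial V=\emptyset$. By (3), the solutions of $\Psi=(q,0)$ with $x\in\overline V$ are bounded, locally uniformly in $q$. For a large open ball $Z\subset\mathbb R^m$ we can therefore define
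$$d(V,q):=\sigma\deg(\Psi,V\times Z,(q,0)).$$
By the properties of the Brouwer degree [7, Section 2.1], $d$ is locally constant in $q$, additive in $V$, and zero if $V$ contains no solution. The *index* of an isolated solution is $d(V,q)$ for a small ball $V$ around it.

**Lemma 1** *Let $(\bar x,\bar v)\in\Gamma$.*

(a) *$\bar x$ is an isolated point of $\mathrm{Sol}(F(\bar x))$ and has index 1.*

(b) *If $s_k\downarrow0$, $q_k=F(\bar x)+s_k\bar v+o(s_k)$, $x_k\in\mathrm{Sol}(q_k)$ and $x_k\to\bar x$, then $x_k-\bar x=o(s_k)$.*

*Proof* We omit the argument $\bar x$. We first show that, for $\delta\in\mathbb R^I$,
$$F'\xi+E^\top\delta=0\ \text{ and }\ \delta_i\langle a_i,\xi\rangle\ge0\ \ \forall i\in I\qquad\Longrightarrow\qquad\xi=0.\tag{6}$$
By Carathéodory's theorem for the vectors $\operatorname{sign}(\delta_i)e_i$, we may assume that $\delta$ has an independent support $J$. By (N1), $W:=A_JF'^{-1}E_J^\top$ is a P-matrix, and $\delta_i(W\delta)_i=-\delta_i\langle a_i,\xi\rangle\le0$ for $i\in J$. A P-matrix reverses the sign of no nonzero vector [2, Theorem 3.3.4]. So $\delta=0$ and $\xi=0$.

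(a) For $\tau\in[0,1]$ consider the system
$$F(x)+(1-\tau)E(x)^\top z^+=F(\bar x),\qquad z^-+\tau z^+-h(x)=0.$$
Suppose it has solutions $(x_k,z_k,\tau_k)$ with $0<t_k:=\|x_k-\bar x\|\to0$. Put $\lambda_k:=(1-\tau_k)z_k^+$. If $\lambda_{k,i}>0$, then $h_i(x_k)\ge0$. So $\lambda_k\in\mathbb R_+^I$ for large $k$, and $\lambda_k=O(t_k)$ by (3). Any cluster point $(\xi,\delta)$ of $(x_k-\bar x,\lambda_k)/t_k$ then contradicts (6).

Hence, in a small closed ball around $\bar x$, every solution has $x=\bar x$. If such a solution had $z^+\ne0$, the second equation would give $\tau=0$ and $z^+\in\mathbb R_+^I$, and the first would contradict (3). The only solution is therefore $(\bar x,h(\bar x))$, for all $\tau$. At $\tau=1$ the system is smooth with Jacobian determinant $\det F'(\bar x)$. Homotopy invariance proves (a).

(b) Otherwise, along a subsequence, $t_k:=\|x_k-\bar x\|>0$ and $s_k/t_k\to s\in[0,\infty)$. Let $\bar\lambda$ be a multiplier of $\bar v$, and let $\lambda_k$ be one of $q_k-F(x_k)$. By (3), we may assume that $(x_k-\bar x,\lambda_k)/t_k\to(\xi,\lambda)$. Then $\|\xi\|=1$ and
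$$F'\xi+E^\top(\lambda-s\bar\lambda)=0,\qquad\langle a_i,\xi\rangle\le0,\quad\lambda_i\langle a_i,\xi\rangle=0\quad(i\in I).$$
This contradicts (6) with $\delta=\lambda-s\bar\lambda$. □

Next we identify points of $\Gamma$ at which dependent constraints do no harm. For $J\subseteq I\subseteq\{1,\dots,m\}$ let
$$M_J:=\{x\mid h_J(x)=0,\ A_J(x)\text{ and }E_J(x)\text{ have full row rank}\},$$
$$Y_{J,I}:=\{x\in M_J\cap X\mid I(x)=I\}.$$
The set $M_J$ is a manifold of dimension $n-|J|$. By (N1), it contains every $x\in X$ at which $J$ is independent. Let $Y^*_{J,I}$ consist of the points of $Y_{J,I}$ that are density points of $Y_{J,I}$ in $M_J$.

We call $(x,v)\in\Gamma$ *regular* if $x\in Y^*_{J,I(x)}$ for every independent set $J$ that supports a multiplier of $v$. This property does not change when $v$ is multiplied by a positive number. By Lebesgue's density theorem, $(Y_{J,I}\setminus Y^*_{J,I})\times\mathbb R^J$ is a null set in the $n$-dimensional manifold $M_J\times\mathbb R^J$. Hence $\pi$ maps the nonregular points into a null set $\mathcal N\subset\mathbb R^n$.

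**Lemma 2** *If $(\bar x,\bar v)$ is regular and $\bar q=\pi(\bar x,\bar v)$, then $\bar x$ is an isolated point of $\mathrm{Sol}(\bar q)$ with positive index.*

*Proof* Let $I:=I(\bar x)$, $r:=\operatorname{rank}A_I(\bar x)$ and $U:=\operatorname{span}\{e_i(\bar x)\mid i\in I\}$. Let $J$ be any independent set that supports a multiplier $\lambda^J$ of $\bar v$. We claim that
$$|J|=r,\qquad\operatorname{range}E_J(\bar x)^\top=U,\qquad\big(H(\bar x,\lambda)-H(\bar x,\lambda^J)\big)\xi\in U\tag{7}$$
for all multipliers $\lambda$ of $\bar v$ and all $\xi\in\ker A_J(\bar x)$.

If a $C^1$ function vanishes on $Y^*_{J,I}$, its derivative at any $x\in Y^*_{J,I}$ vanishes on the tangent space $\ker A_J(x)$. Applied to $h_i$, $i\in I$, this shows that $a_i(x)$ is a combination of the $a_j(x)$, $j\in J$. Thus $|J|=r$, and by (N1) no set $J\cup\{i\}$ with $i\in I\setminus J$ is independent at $x$. Therefore
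$$e_i(x)=\sum_{j\in J}c_{ij}(x)e_j(x)\qquad(x\in Y^*_{J,I},\ i\in I),$$
where the $c_{ij}$ are the coefficients of the orthogonal projection onto the span of the $e_j(x)$. They are $C^1$ near $\bar x$. Differentiating along $\xi\in\ker A_J(\bar x)$ gives $e_i'\xi-\sum_jc_{ij}e_j'\xi\in U$ at $\bar x$. Since $\lambda^J_j=\sum_i\lambda_ic_{ij}(\bar x)$, the claim follows.

Now fix a multiplier $\bar\lambda$ of $\bar v$ whose support $J_0$ is independent. Choose $\beta\in\mathbb R^m$, zero on $J_0$ and positive elsewhere, such that
$$\beta_N\notin\operatorname{range}A_N(\bar x)\qquad\text{for all $N\subseteq I$ with }|N|>r.\tag{8}$$
Almost every choice works, because a linear dependence among the $a_i(\bar x)$ must involve an index outside $J_0$.

Consider any sequence with $\Psi(x_k,z_k)=(\bar q,-\varepsilon_k\beta)$, $x_k\to\bar x$ and $0\le\varepsilon_k\to0$. Along a subsequence, $N:=\{i\mid z_{k,i}\ge0\}$ is a fixed subset of $I$, and by (3), $z_k^+$ converges to a multiplier $\lambda$ of $\bar v$. Choose $J$ as in (7) inside the support of $\lambda$. Then $J\subseteq N$ and
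$$h_N(x_k)=\varepsilon_k\beta_N,\qquad F(x_k)-F(\bar x)+(E(x_k)-E(\bar x))^\top z_k^+\in U.$$
These relations imply $x_k-\bar x=O(\varepsilon_k)$. Indeed, otherwise we divide them by $\|x_k-\bar x\|$ and obtain in the limit a unit vector $\xi\in\ker A_J(\bar x)$ with $H(\bar x,\lambda)\xi\in U$. By (7), this contradicts (N2).

The case $\varepsilon_k=0$ shows that $\bar x$ is isolated. If $\varepsilon_k>0$, a cluster point $\xi$ of $(x_k-\bar x)/\varepsilon_k$ satisfies $A_N(\bar x)\xi=\beta_N$, so $N=J$ by (7) and (8). Then, for large $k$, $z_k$ is positive on $J$ and negative elsewhere. By (4) and continuity, the Jacobian determinant of $\Psi$ at $(x_k,z_k)$ has the sign of $\det F'(\bar x)$.

Consequently, for a small ball $V$ around $\bar x$ and small $\varepsilon>0$, every preimage of $(\bar q,-\varepsilon\beta)$ in $V\times Z$ contributes $+1$ to $d(V,\bar q)$. There is at least one preimage, namely $(\bar x,\bar\lambda+h(\bar x)-\varepsilon\beta)$. □

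**Lemma 3** *For every $q$, each point of $\mathrm{Sol}(q)$ is isolated and has positive index.*

*Proof* We can perturb $q$ to a point outside $\mathcal N$. Lemma 2 then shows that $d(V,q)\ge0$ whenever it is defined.

Next, regular points are dense in $\Gamma$. Given $(\bar x,\bar v)\in\Gamma$, choose $s_k\downarrow0$ and $q_k=F(\bar x)+s_k\bar v+o(s_k)$ outside $\mathcal N$. By Lemma 1 there are $x_k\in\mathrm{Sol}(q_k)$ with $x_k-\bar x=o(s_k)$. The points $\big(x_k,(q_k-F(x_k))/s_k\big)$ are regular and converge to $(\bar x,\bar v)$.

Suppose now that $d(V,q)$ is defined and that $V$ contains a solution. By density, there is a regular point $(x,v)$ with $x\in V$ and with $q':=\pi(x,v)$ so close to $q$ that $d(V,q')=d(V,q)$. Lemma 2, additivity and nonnegativity give $d(V,q)\ge1$.

Since $\mathrm{Sol}(q)$ is countable, each solution is the center of arbitrarily small balls with no solution on their boundary. By additivity, such a ball $V$ contains at most $d(V,q)$ solutions. This proves both assertions. □

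**Lemma 4** *If $x\in\mathrm{Sol}(q)$, then $\operatorname{dist}(x,\mathrm{Sol}(q'))\le\ell\|q-q'\|$ for all $q'$.*

*Proof* Let $q_s:=q+s(q'-q)$ and $\varphi(s):=\operatorname{dist}(x,\mathrm{Sol}(q_s))\in[0,\infty]$ for $s\in[0,1]$. The function $\varphi$ is lower semicontinuous because $\Gamma$ is closed. It is upper semicontinuous because, by Lemma 3, every solution persists under small changes of $q$.

Fix $\Lambda>\ell\|q-q'\|$. Apply the implicit function theorem to (5), with $q_s$ in place of $q$, at every solution and every multiplier with independent support. By (N2), this gives local arcs whose $x$-parts have speed at most $\Lambda$. By Lindelöf's theorem, countably many such arcs $x_k(\cdot)$ cover all solutions for all $s\in[0,1]$.

Hence $\{\varphi<\infty\}$ is a disjoint union of Borel sets on each of which $\varphi$ equals one of the $\Lambda$-Lipschitz functions $\|x_k(\cdot)-x\|$. So $\varphi([0,1])\cap\mathbb R$ has measure at most $\Lambda$. As $\varphi$ is continuous and $\varphi(0)=0$, we get $\varphi(1)\le\Lambda$. □

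*Proof of Theorem 2* We first show that every index equals 1. Let $(\bar x,\bar v)\in\Gamma$ and $q_s:=F(\bar x)+s\bar v$. Then $\bar x\in\mathrm{Sol}(q_s)$ for all $s\ge0$. Denote its index by $\iota(s)$.

Fix $s>0$, and suppose that there are $s_k\to s$ and $x_k\in\mathrm{Sol}(q_{s_k})$ with $\bar x\ne x_k\to\bar x$. Since $T(x_k)$ is a cone, it contains $(s/s_k)(q_{s_k}-F(x_k))$. Hence $x_k$ also solves (1) for
$$q=q_s+(1-s/s_k)\big(F(x_k)-F(\bar x)\big)=q_s+o(\|x_k-\bar x\|).$$
By Lemma 4 there are $y_k\in\mathrm{Sol}(q_s)$ with $\|y_k-x_k\|=o(\|x_k-\bar x\|)$. Then $\bar x\ne y_k\to\bar x$, contrary to Lemma 3.

Thus a single ball isolates $\bar x$ for all parameters near $s$, and $\iota$ is constant on $(0,\infty)$. For a small ball $V$ around $\bar x$ and small $s>0$, Lemmas 1 and 3 give
$$1\le\iota(s)\le d(V,q_s)=d(V,q_0)=1.$$
Therefore $\iota(1)=1$.

By Lemma 3, for $q$ near $\pi(\bar x,\bar v)$ there is now exactly one solution near $\bar x$. By Lemma 4, it is $\ell$-Lipschitz in $q$. So $\pi:\Gamma\to\mathbb R^n$ is a local homeomorphism.

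Fix $p\in\Gamma$. Every segment starting at $\pi(p)$ has a unique lift starting at $p$. Indeed, the $x$-part of a partial lift is Lipschitz continuous, so the lift has a limit in the closed set $\Gamma$ and can be continued. By the usual monodromy argument, the end points of these lifts define a continuous map $\Sigma:\mathbb R^n\to\Gamma$ with $\pi\circ\Sigma=\mathrm{Id}$.

The image of $\Sigma$ is connected and open. It is also closed, being the fixed point set of $\Sigma\circ\pi$. Hence $\pi$ maps the component of $p$ homeomorphically onto $\mathbb R^n$. The $x$-part of $\Sigma$ is locally, and therefore globally, $\ell$-Lipschitz. Finally, each $T(x)$ is convex and contains $0$, so the components of $\Gamma$ are exactly its parts over the components of $X$. □

## 3 Necessary Conditions and the Sharp Threshold

A redundant constraint can violate (N1) without affecting the QVI. A converse must therefore either assume LICQ or allow the constraints to be relaxed separately. For $b\in\mathbb R^m$ let $K_b(x):=\{y\mid g(y,x)\le b\}$, and define $X_b$, $I_b$, $\Gamma_b$ and $\mathrm{Sol}_b$ accordingly.

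**Assumption 2** *$B\subseteq\mathbb R^m$ is nonempty, and $K_b$ satisfies Assumption 1 for every $b\in B$. Moreover:*

(a) *If $b\in B$ and $J\subseteq I_b(x)$ is independent at $x\in X_b$, then $A_J(x)$ has full row rank.*

(b) *Either $B$ is open, or LICQ holds, i.e., $I_b(x)$ is independent for all $b\in B$ and $x\in X_b$.*

Part (a) is automatic for VIs and is implied by (N1). Under LICQ one may take $B=\{0\}$.

**Theorem 3** *Let Assumption 2 hold, let $F$ be continuously differentiable, and let $\ell>0$. The following statements are equivalent.*

(a) *$\operatorname{dist}(x,\mathrm{Sol}_b(q'))\le\ell\|q-q'\|$ for all $b\in B$, all $q,q'$ and all $x\in\mathrm{Sol}_b(q)$.*

(b) *N($\ell$) holds for every $K_b$, $b\in B$.*

(c) *For all $b\in B$ and all $q$, each component of $X_b$ contains exactly one solution, and this solution is $\ell$-Lipschitz in $q$.*

*In particular, $\mathrm{Sol}_b$ is a single-valued $\ell$-Lipschitz map on $\mathbb R^n$ for all $b\in B$ if and only if (b) holds and every $X_b$ is nonempty and connected.*

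*Proof* Theorem 2 gives (b)⇒(c), and (c)⇒(a) is clear. The last assertion follows from the equivalence. We prove (a)⇒(b). For later use, note that the proof needs (a) only for $q'$ near $q$ and at points where $I_b(x)$ is independent.

Call a triple $(b,x,J)$ with $J$ independent *tight* if $J=I_b(x)$. Every triple is a limit of tight triples with the same $J$. If $B$ is open, we increase $b_i$ for $i\notin J$. Under LICQ, $h_{I_b(x)}$ is a submersion at $x$ by Assumption 2(a), and we move $x$ instead. Since $A_J(x)$ has full row rank, (N2) passes to such limits.

It therefore suffices to prove (N2) for a tight triple and for $\lambda$ positive on $J$. Let $q:=F(x)+E(x)^\top\lambda$ and $p\in\mathbb R^n$. For small $s>0$ there are $x_s\in\mathrm{Sol}_b(q+sp)$ with $\|x_s-x\|\le\ell s\|p\|$. Their multipliers are supported in $J$ and satisfy $\lambda_s=\lambda+O(s)$, so $h_J(x_s)=b_J$. A cluster point $(\xi,\rho)$ of $(x_s-x,\lambda_s-\lambda)/s$ satisfies
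$$A_J\xi=0,\qquad H(x,\lambda)\xi+E_J^\top\rho=p,\qquad\|\xi\|\le\ell\|p\|.$$
The linear map $(\xi,\rho)\mapsto p$ from the $n$-dimensional space $\ker A_J\times\mathbb R^J$ to $\mathbb R^n$ is thus onto, hence bijective. This gives (N2).

By (N2) with $\lambda=0$, $F'(x)$ is nonsingular and the determinants in (N1) are nonzero. Suppose that one of them is negative, and choose $J$ minimal with this property. The signs persist under small perturbations, so we may assume that the triple is tight.

Pick $i\in J$. Let $\lambda$ be small and positive on $J\setminus\{i\}$ and zero elsewhere, and put $W:=A_JH(x,\lambda)^{-1}E_J^\top$. By Cramer's rule and the minimality of $J$, $(W^{-1})_{ii}<0$. Repeat the argument above with $p=-e_i(x)$, and add 1 to the $i$-th component of $\rho$. We obtain
$$H(x,\lambda)\xi+E_J^\top\rho=0,\qquad A_{J\setminus\{i\}}\xi=0,\qquad\langle a_i,\xi\rangle\le0,\qquad\rho_i\ge1.$$
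But then $W\rho=-A_J\xi$, so $\rho_i=-\langle a_i,\xi\rangle(W^{-1})_{ii}\le0$. This contradiction proves (N1). □

We now separate the roles of $F$ and $K$. Let $J$ be independent at $x\in X$. If $\det(A_JE_J^\top)\le0$, put $\omega_J(x):=1$. Otherwise put
$$\omega_J(x):=\sup_{\xi\in\ker A_J,\ \|\xi\|\le1}\operatorname{dist}\Big(\xi,\ \{\zeta\in\ker E_J\mid\langle\zeta,e_i'(x)\xi\rangle\ge0\ \ \forall i\in J\}\Big).$$
The *obliqueness* of $K$ is $\omega(K):=\sup_{x,J}\omega_J(x)\in[0,1]$. It vanishes for VIs. For linear constraints with variable right-hand side we have $e_i'=0$, and the displayed number is the sine of the largest principal angle between $\ker A_J$ and $\ker E_J$.

By Moreau's decomposition, the displayed number is also the smallest $\omega\ge0$ such that
$$\langle\xi,\eta\rangle\ge-\omega\|\xi\|\|\eta\|\qquad\text{for }\ \xi\in\ker A_J,\quad\eta=\sum_{i\in J}\lambda_ie_i'(x)\xi+E_J^\top\rho,\quad\lambda\ge0.\tag{9}$$
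The matching property of $F$ is
$$\langle F(x)-F(y),x-y\rangle\ge c\,\|F(x)-F(y)\|\,\|x-y\|\qquad\forall x,y.\tag{10}$$
A strongly monotone Lipschitz map satisfies (10) with $c=1/\gamma$. If it is a gradient, the left side is at least $(\mu L\|x-y\|^2+\|F(x)-F(y)\|^2)/(\mu+L)$ by [15, Theorem 2.1.12]. So (10) then holds with $c=2\sqrt\gamma/(1+\gamma)$, the constant used in [22].

**Theorem 4**

(a) *Let Assumption 1 hold and put $\omega:=\omega(K)$. Let $F$ be continuous and strongly monotone with modulus $\mu$, and let (10) hold with $c>\omega$. Then for every $q$, each component of $X$ contains exactly one solution. It is Lipschitz continuous in $q$ with constant $(1+\omega)/((c-\omega)\mu)$.*

(b) *Let Assumption 2 hold and let $0<c<\sup_{b\in B}\omega(K_b)$. Then there are $b\in B$, a vector $q$ and a strongly monotone linear $F$ with $1/\gamma>c$ for which one component of $X_b$ contains two solutions. The same is true with a symmetric positive definite linear $F$ that satisfies $2\sqrt\gamma/(1+\gamma)>c$.*

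*Proof* We use two elementary facts. First, let $\xi\neq0$, $\langle\xi,\zeta\rangle\ge c\|\xi\|\|\zeta\|$ and $\langle\xi,\eta\rangle\ge-\omega\|\xi\|\|\eta\|$. Then $\|\zeta+\eta\|\ge c\|\zeta\|-\omega\|\eta\|$, and hence
$$(c-\omega)\|\zeta\|\le(1+\omega)\|\zeta+\eta\|.\tag{11}$$

Second, let $\xi,\eta\ne0$ and $\langle\xi,\eta\rangle=-c'\|\xi\|\|\eta\|$ with $c'>0$. Then there is a positive definite $Q$ with $Q\xi=-\eta$ and $1/\gamma=c'$, namely a multiple of a plane rotation. There is also a symmetric positive definite $Q$ with $Q\xi=-\eta$ and $2\sqrt\gamma/(1+\gamma)=c'$. This holds because $\operatorname{diag}(1,\gamma)$ turns $(\sqrt\gamma,1)$ through an angle with that cosine. We call these matrices the *interpolants* of $(\xi,\eta)$.

(a) Let $Q$ be positive definite with $1/\gamma>\omega$. By (9) and (11), the operator $x\mapsto Qx$ satisfies (N2) for some $\ell$. So do all matrices on the segment from $Q$ to $\|Q\|\,\mathrm{Id}$. The determinants in (N1) therefore do not vanish along this segment, and they are positive at its end because $\omega<1$. Hence Theorem 2 applies to $Q$.

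It follows that any two points of a component $\Gamma_0$ of $\Gamma$ satisfy
$$\langle x-x',v-v'\rangle\ge-\omega\|x-x'\|\|v-v'\|.\tag{12}$$
Otherwise the first interpolant $Q$ of $(x-x',v-v')$ would have $1/\gamma>\omega$, and both $x$ and $x'$ would solve the problem with $q=Qx+v$.

For the given $F$, relations (10)–(12) show that $\pi$ is injective on $\Gamma_0$, with the stated Lipschitz estimate. This estimate and the closedness of $\Gamma_0$ imply that $\pi(\Gamma_0)$ is closed. By Theorem 2 with $Q=\mathrm{Id}$, $\Gamma_0$ is homeomorphic to $\mathbb R^n$. So $\pi(\Gamma_0)$ is open by invariance of domain, and it equals $\mathbb R^n$.

(b) Suppose that (12), with $c$ in place of $\omega$, fails on a component of some $\Gamma_b$. Then the two interpolants of $(x-x',v-v')$ prove the claim. We assume instead that it always holds and derive a contradiction.

Let $F(x)=Qx$ with $1/\gamma>c$. By (11), $\pi$ is injective on each component of each $\Gamma_b$, and the $x$-part of its inverse has a uniform Lipschitz constant $\ell$. Let $(\bar x,\bar v)\in\Gamma_b$ have an independent active set $I$ and multiplier $\bar\lambda$. By Assumption 2(a), there are local coordinates $x=\phi(t,w)$ centered at $\bar x$ with $w=h_I(x)-b_I$. The map
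$$(t,z)\mapsto\big(x,\ E_I(x)^\top z^+\big),\qquad x=\phi(t,z^-),$$
is a continuous injection of a ball around $(0,\bar\lambda)\in\mathbb R^n$ into $\Gamma_b$. By invariance of domain, its composition with $\pi$ covers a neighborhood of $\pi(\bar x,\bar v)$. This is the local form of Theorem 3(a) that was used in its proof. So N($\ell$) holds for $Q$ and all $b\in B$.

The choice $Q=\mathrm{Id}$ gives $\det(A_JE_J^\top)>0$ for all independent sets. If a pair $(\xi,\eta)$ violated (9) with $c$ in place of $\omega$, its first interpolant would violate (N2). Hence $\omega(K_b)\le c$ for all $b\in B$, a contradiction. □

Under Assumption 2 and for connected feasible sets, the critical condition number is thus the reciprocal of $\sup_b\omega(K_b)$. If all $K_b$ satisfy (2), Theorems 1 and 4(b) give $\omega(K_b)\le\alpha$. In this setting, Theorem 4 therefore improves Theorem 1 and extends the bound of [22] beyond translates of a fixed set. It also shows that the uniqueness theorem for VIs extends unchanged only to VIs.

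**Corollary 1** *Let Assumption 2 hold. Suppose that there is exactly one solution for all $b\in B$, all $q$ and all strongly monotone linear $F$. Then every $X_b$ is convex, and for every $F$ the QVI has the same solutions as the VI on $X_b$.*

*Proof* By Theorem 4, $\omega(K_b)=0$ and $X_b$ is connected. Inequality (12) with $v'=0$ shows that $\Gamma_b$ lies in the graph of the normal cone map of $C:=\overline{\operatorname{conv}}\,X_b$. For $F=\mathrm{Id}$ the solution is therefore $P_C[q]$. So $\Gamma_b$ contains all points $(P_C[q],q-P_C[q])$, which form that whole graph. □

*Example 2* In Example 1 we have $X=\{x_3\le0\}$, $a=(0,0,1)$ and $e=(\psi(\hat x),1)$, so $\langle a,e\rangle=1$. For $\xi=(\hat\xi,0)$ take $\zeta:=(\hat\xi,-\langle\psi,\hat\xi\rangle)$. Then $\langle e,\zeta\rangle=0$, $\langle\zeta,e'\xi\rangle=\langle\hat\xi,\psi'\hat\xi\rangle\ge0$ and $\|\xi-\zeta\|\le\varepsilon\|\xi\|$. Hence $\omega(K)\le\varepsilon$, which proves the claim made there.

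In [4, Example 1], $K(x)=[-1,1-x_2]\times[0,1]$. All determinants are positive, and the only nonzero angle is the one between $e=(1,0)$ and $a=(1,1)$. So $\omega(K)=1/\sqrt2$. The solution is unique for all $F$ with $\gamma<\sqrt2$ and all gradients with $\gamma<3+2\sqrt2$, and neither number can be increased.

*Example 3* Let $n\ge3$ and consider the impulse control constraints $y_i\le x_j+b_{ij}$, $i\ne j$, with all $b_{ij}>0$. The feasible set is convex and unbounded, LICQ fails, and (2) requires $\alpha\ge1$.

An independent set has at most one arc $(i,j)$ leaving each $i$, and it has no cycle because $b>0$. It is therefore a rooted forest, and $\det(A_JE_J^\top)=1$. Vectors in $\ker A_J$ are constant on each tree, and vectors in $\ker E_J$ vanish off the roots. Thus $\omega_J=\sqrt{1-1/k}$, where $k$ is the size of the largest tree. A spanning tree of shortest paths is active at some feasible point, so $\omega(K_b)=\sqrt{1-1/n}$.

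Hence there is exactly one solution for every gradient operator with $\gamma<(\sqrt n+1)/(\sqrt n-1)$, with no sign conditions on its derivatives. This bound is sharp for the family $b>0$.

## 4 Generalized Nash Equilibrium Problems

As in [4], let player $\nu\in\{1,\dots,N\}$ solve
$$\min_{x^\nu}\ \tfrac12(x^\nu)^\top Q_{\nu\nu}x^\nu+\sum_{\nu'\ne\nu}(x^\nu)^\top Q_{\nu\nu'}x^{\nu'}-q_\nu^\top x^\nu\quad\text{subject to}\quad\sum_{\nu'}A_{\nu\nu'}x^{\nu'}\le b_\nu,$$
where $Q_{\nu\nu}$ is symmetric and positive semidefinite. Let $Q$ and $A$ be the resulting block matrices, and let $E$ be the block diagonal part of $A$. The equilibria are the solutions of (1) with
$$F(x)=Qx,\qquad K_b(x)=\{y\mid Ey+(A-E)x\le b\}.\tag{13}$$

The next result is a version, for a restricted set of right-hand sides, of Ingleton's uniqueness theorem for adequate matrices [10].

**Corollary 2** *Let $B$ be nonempty and open. For each $b\in B$, let $X_b$ be nonempty and let Slater's condition hold. The game has exactly one equilibrium for all $q$ and all $b\in B$ if and only if $Q$ is nonsingular and $\det(A_JQ^{-1}E_J^\top)>0$ for every $J$ that is independent at a point of some $X_b$.*

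*Proof* The sets $X_b$ are convex. Since $H=Q$ and there are finitely many $J$, (N1) implies (N2) for some $\ell$. So Theorem 2 gives sufficiency.

Conversely, let $J$ be independent at $x\in X_b$. Increase $b$ slightly so that $J=I_b(x)$, and choose $q$ so that $x$ is a solution whose multiplier is positive on $J$. If $\Delta_J=0$, a kernel vector of the bordered matrix produces a segment of solutions. Hence all $\Delta_J$ are nonzero, and Assumption 2 holds. By (5), the solution is a selection of finitely many affine functions of $(q,b)$. It has a closed graph in $q$, so it is continuous and hence Lipschitz in $q$, uniformly in $b$. Theorem 3 now gives (N1). □

Shared constraints show that Assumption 2(a) cannot be dropped from Theorem 3. Let two players minimize $(x_\nu-q_\nu)^2$ subject to $x_1+x_2\le1$. For $q_1+q_2\le1$ the only equilibrium is $q$. Otherwise the equilibria form the segment from $(q_1,1-q_1)$ to $(1-q_2,q_2)$. Here LICQ holds and the solution set is Lipschitz continuous, but it is not a singleton.

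The definition of $\omega$ involves exponentially many index sets. We close with a class for which one matrix norm estimates it within a constant factor. Let $E=\mathrm{Id}$ in (13), as in a game where each player has one variable and one upper bound. Write $\omega(A)$ for the maximum of $\omega_J$ over all $J\subseteq\{1,\dots,n\}$.

For a positive diagonal matrix $D$, the constraints $y\le Db+(\mathrm{Id}-DA)x$ define a QVI with the same solutions. They satisfy (2) with $\alpha=\|\mathrm{Id}-DA\|$. That scaling can matter for sufficient conditions was observed in [4, Example 3]. The proof below adapts the averaging over signs used for distance estimates in operator algebras, see [20].

**Theorem 5** *Let $E=\mathrm{Id}$, and let $\alpha(A)$ be the infimum of $\|\mathrm{Id}-DA\|$ over all positive diagonal $D$. Then, in every dimension,*
$$\omega(A)\le\alpha(A)\le4\,\omega(A).$$
*If $\omega(A)<1/4$, the diagonal part $D$ of $A^{-1}$ satisfies $\|\mathrm{Id}-DA\|\le4\,\omega(A)$.*

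*Proof* Both numbers are at most 1. If $\|\mathrm{Id}-DA\|<1$, then $DA$ is positive definite, so $A$ is a P-matrix. For $\xi\in\ker A_J$ we then have
$$\operatorname{dist}(\xi,\ker E_J)=\|\xi_J\|=\|((\mathrm{Id}-DA)\xi)_J\|.$$
This gives the first inequality.

For the second we may assume $\omega:=\omega(A)<1/4$. Then $A$ is a P-matrix, and the diagonal part $D$ of $A^{-1}$ is positive. Let $\Pi$ be a coordinate projection and $\Pi^c:=\mathrm{Id}-\Pi$. Split $u\in\mathbb R^n$ as $u=s+s'$ with $s:=A^{-1}\Pi Au$. Since $\Pi^cAs=0$ and $\Pi As'=0$, the definition of $\omega$ gives
$$\|\Pi^cs\|\le\omega\|s\|,\qquad\|\Pi s'\|\le\omega\|s'\|.$$
Thus $|\langle s,s'\rangle|\le2\omega\|s\|\|s'\|$, and so $\|u\|^2\ge(1-2\omega)(\|s\|^2+\|s'\|^2)$. It follows that
$$\|(A^{-1}\Pi A-\Pi)u\|^2=\|\Pi^cs\|^2+\|\Pi s'\|^2\le2\omega^2\|u\|^2.$$
For the sign matrix $R:=2\Pi-\mathrm{Id}$ this means $\|RA^{-1}RA-\mathrm{Id}\|\le2\sqrt2\,\omega$. The average of $RA^{-1}R$ over all sign matrices is $D$. Hence $\|DA-\mathrm{Id}\|\le2\sqrt2\,\omega$. □

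For these constraints, Theorem 1 applied after scaling misses the sharp bound on $\gamma$ by at most a factor 4. Examples 1 and 2 show that no such factor exists for general constraints, already for a single constraint in $\mathbb R^3$.

## 5 Conclusion

For QVIs with finitely many smooth convex constraints and Slater's condition, condition N($\ell$) yields exactly one solution in each component of the feasible set. Under Assumption 2 it is equivalent to Lipschitz continuity of the solution sets. In the same setting, the obliqueness gives the sharp bound on the condition number of strongly monotone operators, with the boundary case $c=\omega$ left undecided.

The proofs rely on finite dimension, and they do not provide a complexity bound. Extensions to function spaces, and efficient methods for the whole range $\gamma\,\omega(K)<1$, remain to be studied.
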